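# A Short Derivation of Mixed Nash Equilibria for a Two-Pair Full-Duplex Aloha Network

Claude

*Autonomous unpublished manuscript*

*Abstract*— This note gives a short proof of the characterisation of mixed Nash equilibria (MNE) obtained by Munari, Douros and Mähönen for two full-duplex capable node pairs contending via slotted Aloha. As in their work, the equilibria of interest are symmetric and give all four actions the same utility. We show that the half-duplex cost must then be a weighted mean of three fixed success probabilities, with the access probabilities as weights, and that the full-duplex cost is a fixed multiple of this mean. The admissible costs and the explicit equilibria follow directly. There are infinitely many equilibria in the interior of the cost range, and exactly one at each of its ends. Moreover, every common access policy that uses the two half-duplex directions equally often is an equilibrium for suitable costs. The best throughput among such policies is thus reached at an equilibrium, and no optimisation problem has to be solved to prove it.

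## I. INTRODUCTION

In-band full-duplex (FD) lets two terminals exchange two packets in a slot where half-duplex (HD) operation carries one. The gain is paid for with self-interference and with a stronger disturbance to nearby links, so whether selfish users adopt FD depends on how it is priced. Munari, Douros and Mähönen [1] studied this question for two node pairs, each of which can wait, open a HD link in either direction, or use FD. Their main result [1, Theorem 1] determines the costs that admit a symmetric mixed Nash equilibrium (MNE) with equal utility for all four actions, and lists these equilibria. Its proof bounds the HD cost by a dominance argument. It then applies the Rouché-Capelli theorem to a singular $4\times4$ system, and leaves the solution of that system to the reader.

The present note reverses the question, fixing the access policy and asking which costs make it an equilibrium. Once the competitor is described by the *number* of its active nodes, the answer is a weighted mean of three constants. The cost range is the range of this mean, and the equilibrium formulas come from subtracting two of the constants from it. No dominance argument or rank computation is needed, and all calculations are shown. We also make two boundary details of the original statement precise. Finally, the second result of [1] becomes immediate. It says that suitable costs yield an equilibrium of maximum throughput among common policies treating both directions equally. Its original proof goes through 16 action profiles, a critical point analysis and three boundary optimisations.

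Several ingredients come from earlier work. The linear relation between FD and HD throughputs is the row dependence observed in [1]. For HD Aloha in Poisson networks, Hanawal, Altman and Baccelli [2, Sec. V] obtain equilibria by equating the price to the success probability, and show that a suitable price induces the social optimum. We use the same principle. Giatsoglou *et al.* [3] describe two FD pairs by three success levels, in a game without costs where all cross-pair distances are approximated by a single value. Here, instead, three levels arise exactly, by averaging over the two link directions. We are not aware of a proof of [1, Theorem 1] other than the original one, and no result of these papers is assumed below.

## II. SYSTEM MODEL AND PRELIMINARIES

We adopt the model of [1]. Two pairs $(\mathsf A_i,\mathsf B_i)$, $i=1,2$, occupy the corners of a rectangle. The sides $\mathsf A_i\mathsf B_i$ have length $r$, and the sides $\mathsf A_1\mathsf A_2$ and $\mathsf B_1\mathsf B_2$ have length $\kappa r$, with $\kappa>0$. Each pair is a player with actions $\mathcal S=\{w,t_{\mathsf A},t_{\mathsf B},t_{\mathsf{fd}}\}$, under which no node, only $\mathsf A_i$, only $\mathsf B_i$, or both nodes transmit. The respective costs are $0$, $c_{\mathsf{hd}}$, $c_{\mathsf{hd}}$ and $c_{\mathsf{fd}}$. In each slot, the two players draw their actions independently.

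A transmission is received at distance $x$ with power $Px^{-\alpha}\zeta$, where $\alpha>0$ and the fading coefficients $\zeta$ are independent unit-mean exponentials. A packet is decoded by the sender's mate if its power exceeds $\theta>0$ times the total disturbance. The latter is the sum of the noise $N$, the power received from the other pair and, in FD mode, the self-interference $\eta P$.

For $y\ge0$ we have $\mathbb P[\zeta>y]=e^{-y}$ and $\mathbb E[e^{-y\zeta}]=1/(1+y)$. By independence, the success probability is therefore a product with one factor per source of disturbance. Noise contributes $\varphi=e^{-\theta Nr^\alpha/P}$ and self-interference, if present, contributes $\beta=e^{-\theta\eta r^\alpha}$. The closer and the farther node of the other pair, if active, contribute respectively

$$\iota_c=\frac1{1+\theta\kappa^{-\alpha}},\qquad \iota_f=\frac1{1+\theta(1+\kappa^2)^{-\alpha/2}},$$

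where $0<\iota_c<\iota_f<1$.

Let the competitor follow the probability mass function (p.m.f.) $\boldsymbol\pi=(\pi_w,\pi_{t_{\mathsf A}},\pi_{t_{\mathsf B}},\pi_{t_{\mathsf{fd}}})$. The utility $U(s)$ of an action is the expected number $\tau(s)$ of packets it delivers, minus its cost. By linearity of expectation, $\tau(w)=0$ and

$$\begin{aligned}
\tau(t_{\mathsf A})&=\varphi(\pi_w+\iota_f\pi_{t_{\mathsf A}}+\iota_c\pi_{t_{\mathsf B}}+\iota_c\iota_f\pi_{t_{\mathsf{fd}}}),\\
\tau(t_{\mathsf B})&=\varphi(\pi_w+\iota_c\pi_{t_{\mathsf A}}+\iota_f\pi_{t_{\mathsf B}}+\iota_c\iota_f\pi_{t_{\mathsf{fd}}}),\\
\tau(t_{\mathsf{fd}})&=\beta\,[\tau(t_{\mathsf A})+\tau(t_{\mathsf B})].
\end{aligned}\tag{1}$$

The competitor activates $k=0,1,2$ nodes with probabilities

$$q_0=\pi_w,\qquad q_1=\pi_{t_{\mathsf A}}+\pi_{t_{\mathsf B}},\qquad q_2=\pi_{t_{\mathsf{fd}}}.$$

The corresponding HD success probabilities, averaged over the two directions, are

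$$p_0=\varphi\quad>\quad p_1=\varphi\,\frac{\iota_c+\iota_f}2\quad>\quad p_2=\varphi\iota_c\iota_f .$$

We write $\bar p=q_0p_0+q_1p_1+q_2p_2$ for their weighted mean, and call $\boldsymbol\pi$ *fair* if $\pi_{t_{\mathsf A}}=\pi_{t_{\mathsf B}}$.

## III. MIXED NASH EQUILIBRIA

Throughout, a MNE is a p.m.f. $\boldsymbol\pi$ against which all four actions have the same utility, necessarily $U(w)=0$. This is the condition by which [1, Sec. III] defines a "MNE with no strictly dominated actions". Under it every action is a best response to $\boldsymbol\pi$, so $(\boldsymbol\pi,\boldsymbol\pi)$ is a Nash equilibrium and no action is strictly dominated.

*Theorem 1:* A MNE, in the sense above, exists if and only if

$$\varphi\iota_c\iota_f\le c_{\mathsf{hd}}\le\varphi\qquad\text{and}\qquad c_{\mathsf{fd}}=2\beta c_{\mathsf{hd}}.\tag{2}$$

When (2) holds, the MNE are exactly the vectors with

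$$\max\left\{0,\ \frac{p_1-c_{\mathsf{hd}}}{p_1-p_2}\right\}\le\pi_{t_{\mathsf{fd}}}\le\frac{p_0-c_{\mathsf{hd}}}{p_0-p_2}\tag{3}$$

and

$$\pi_w=\frac{c_{\mathsf{hd}}-p_1+(p_1-p_2)\pi_{t_{\mathsf{fd}}}}{p_0-p_1},\qquad
\pi_{t_{\mathsf A}}=\pi_{t_{\mathsf B}}=\frac{p_0-c_{\mathsf{hd}}-(p_0-p_2)\pi_{t_{\mathsf{fd}}}}{2(p_0-p_1)}.\tag{4}$$

There are infinitely many of them if $\varphi\iota_c\iota_f<c_{\mathsf{hd}}<\varphi$, and exactly one at each end of this range.

*Proof:* By (1), $U(t_{\mathsf A})-U(t_{\mathsf B})=\varphi(\iota_f-\iota_c)(\pi_{t_{\mathsf A}}-\pi_{t_{\mathsf B}})$, so a MNE is fair. Against a fair p.m.f., the four throughputs are $0,\bar p,\bar p,2\beta\bar p$. Hence

$$\boldsymbol\pi\text{ is a MNE}\iff\boldsymbol\pi\text{ is fair},\quad c_{\mathsf{hd}}=\bar p,\quad c_{\mathsf{fd}}=2\beta\bar p.\tag{5}$$

Since the mean $\bar p$ lies in $[p_2,p_0]$, the conditions (2) are necessary.

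Now assume (2). By (5), the MNE correspond to the weights $q_k\ge0$ with $\sum_kq_k=1$ and $\sum_kq_kp_k=c_{\mathsf{hd}}$. Measuring this mean from $p_1$ and from $p_0$ gives

$$\begin{aligned}
(p_0-p_1)\,q_0-(p_1-p_2)\,q_2&=c_{\mathsf{hd}}-p_1,\\
(p_0-p_1)\,q_1+(p_0-p_2)\,q_2&=p_0-c_{\mathsf{hd}}.
\end{aligned}$$

The step is reversible: the sum of the two lines returns $\sum_kq_k=1$, and either line then returns the mean. These two lines are (4), and the requirements $q_0,q_1,q_2\ge0$ are (3).

Finally, the fractions in (3) equal $1-(c_{\mathsf{hd}}-p_2)/(p_k-p_2)$, with $k=1$ on the left and $k=0$ on the right. For $p_2<c_{\mathsf{hd}}<p_0$ the right one exceeds both the left one and $0$, so the interval has positive length. It reduces to $\{1\}$ for $c_{\mathsf{hd}}=p_2$ and to $\{0\}$ for $c_{\mathsf{hd}}=p_0$. ∎

Geometrically, the fair policies form a triangle, on which $\bar p$ is an affine function with vertex values $p_0,p_1,p_2$. The MNE for given admissible costs are one of its level sets.

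To recover the notation of [1], it suffices to insert

$$p_0-p_1=\tfrac\varphi2(2-\iota_c-\iota_f),\quad p_1-p_2=\tfrac\varphi2(\iota_c+\iota_f-2\iota_c\iota_f),\quad p_0-p_2=\varphi(1-\iota_c\iota_f),$$

which turns (3) and (4) into Eqs. (2) and (3) of that paper. The two statements differ only in two boundary details. The constraint $\pi_{t_{\mathsf{fd}}}\ge0$ is left implicit in [1]. Also, infinitely many MNE are asserted there for the whole closed cost range, whereas at its two ends the level set is a single vertex.

The definition of MNE also deserves a comment. As noted in [1], the bounds on $c_{\mathsf{hd}}$ already follow from the mere absence of strictly dominated actions: since $p_2\le\tau(t_{\mathsf A})\le p_0$ for every $\boldsymbol\pi$, outside this range one of $w$ and $t_{\mathsf A}$ strictly dominates the other. The proportionality of the costs, in contrast, relies on the equal-utility condition used both in [1] and here. To see this, let $\beta>1/2$, and set $c_{\mathsf{hd}}=p_1$ and $c_{\mathsf{fd}}=2\beta p_1+\varepsilon$ with $0<\varepsilon<(2\beta-1)(p_0-p_1)$. Against $(0,\frac12,\frac12,0)$ the utilities are $(0,0,0,-\varepsilon)$, so this p.m.f. gives a symmetric Nash equilibrium at which $w$, $t_{\mathsf A}$ and $t_{\mathsf B}$ are best responses. Against a silent competitor the best response is $t_{\mathsf{fd}}$. Thus no action is strictly dominated, although $c_{\mathsf{fd}}\ne2\beta c_{\mathsf{hd}}$.

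### A. On the Throughput Optimality of MNE

We now turn from the single pair to the whole network. As in [1], let both players follow the same fair p.m.f., and let the aggregate throughput $\mathcal T_a$ be the expected total number of packets delivered per slot. Each pair contributes $\sum_s\pi_s\tau(s)$, so that

$$\mathcal T_a=2\bar p\,(q_1+2\beta q_2).\tag{6}$$

The next result contains [1, Theorem 2].

*Theorem 2:* Every fair p.m.f. is a MNE for exactly one choice of costs. In particular, for suitable costs there is a MNE that maximises $\mathcal T_a$ over all fair p.m.f. common to the two players.

*Proof:* The first claim is (5). The continuous function (6) has a maximiser on the compact triangle of fair p.m.f., and the first claim applies to it. ∎

Eq. (6) also ranks the equilibria that share the same costs. Along the segment (3)–(4) we have $\bar p=c_{\mathsf{hd}}$, so $\mathcal T_a$ is affine in $\pi_{t_{\mathsf{fd}}}$, with slope

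$$4c_{\mathsf{hd}}\left(\beta-\frac{1-\iota_c\iota_f}{2-\iota_c-\iota_f}\right).$$

The best MNE is thus the one with the most FD links if the bracket is positive, and the one with the fewest if it is negative. If the bracket vanishes, all perform equally. In every case an end of the segment is optimal, so $\mathcal T_a$ has a maximiser with $q_0q_1q_2=0$. This reduction to the boundary was obtained through partial derivatives in [1] and, for a related model, in [3].

## IV. CONCLUSIONS AND FUTURE WORK

For the two-pair FD Aloha game, the symmetric equilibria with equal utility for all actions are the fair policies whose mean HD success probability equals $c_{\mathsf{hd}}$, provided that $c_{\mathsf{fd}}=2\beta c_{\mathsf{hd}}$. Both theorems of [1] follow from this description in a few lines, with the number of equilibria corrected at the two extreme costs. Equilibria at which some action is strictly worse than the others were not classified here. They are a natural next step, as are topologies without symmetry between the two link directions.
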